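# Finite-Sum Optimization: Loopless Variance Reduction when only the Sum is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods owe their speed to the smoothness of each of the $n$ functions being averaged. AdaLVR, which feeds SAGA or L-SVRG estimators to AdaGrad, adapts to that smoothness. In many problems, however, the individual functions bend sharply, and only their average or their expectation is smooth. We show that for convex Lipschitz functions this is enough, provided that smoothness is measured by the trace of the Hessian. Without any modification, AdaLVR then has error $O(T^{-2/3}+\sqrt n/T)$. With restarts, it reaches accuracy $n^{-2/3}$ in $O(\log\log n)$ passes, whereas known guarantees stop at $n^{-1/2}$. This accuracy is also attainable, in every dimension, for independent nonsmooth losses whose expectation has bounded Hessian trace. We then give an accelerated method with subgradient complexity $\tilde O(n+\sqrt n\,\varepsilon^{-3/4}+\varepsilon^{-1})$ for smooth sums. A lower bound shows that it is optimal among randomized algorithms, up to a logarithm, for $n^{-6/5}\lesssim\varepsilon\lesssim n^{-2/3}$.

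## I. Introduction

This paper concerns the minimization, over a convex set $X\subset\mathbb R^d$ of diameter $D$, of an average
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
of convex $G$-Lipschitz functions, by methods that access one function at a time. Empirical risk minimization is the main example. The stochastic subgradient method (SGD) finds an $\varepsilon$-solution with $O(G^2D^2/\varepsilon^2)$ queries.

If every $f_i$ is $L$-smooth, variance reduction does much better. SVRG [2], SAGA [3] and L-SVRG [4], [5] converge at rate $1/T$. Accelerated versions have complexity $\tilde O(n+D\sqrt{nL/\varepsilon})$ [6], which is optimal up to logarithms [7]. AdaGrad step-sizes [8] remove the need to know $L$ [9], [10]. A particularly simple method of this kind is the loopless algorithm AdaLVR of Batardière and Kwon [1].

Without smoothness, Woodworth and Srebro [7] show that $\Omega(n+\sqrt nGD/\varepsilon)$ queries are needed once $\varepsilon\lesssim GD/\sqrt n$, even with a proximal oracle. In high dimension, a few passes over the data therefore cannot improve much on the accuracy $n^{-1/2}$ of one pass of SGD.

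Batardière and Kwon remark that their analysis needs each $f_i$ to be convex, and not only $f$. We ask the corresponding question about their other hypothesis.

> *Does AdaLVR need each $f_i$ to be smooth, or can it exploit the smoothness of the average alone?*

Consider $d=1$, and let $f_i'$ climb linearly from $-1$ to $1$ on $[(i-1)/n,\,i/n]$ and be constant on either side. Then $f$ is $2$-smooth, but every $f_i$ has smoothness coefficient $2n$. Bounds based on individual coefficients show no benefit from variance reduction here, even with importance sampling. In least absolute deviation regression the coefficients are infinite, although the expected loss is smooth.

The reason to expect a positive answer is that the curvatures of convex functions cannot cancel. If the Hessian of $f$ has bounded trace, then only a fraction $O(r)$ of the functions can bend sharply within distance $r$ of any given point. For the others, a stored gradient remains a good control variate.

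**Contributions.** Let $H$ bound the trace of the Hessian of $f$. We prove that the average distance between the individual gradients at $x$ and at a minimizer $x^\star$ is $O\big(\sqrt{H(f(x)-f(x^\star))}\big)$. This inequality replaces cocoercivity, and it leads to the last three rows of the table. There $G=H=D=1$, logarithms are omitted, and the AdaLVR row assumes an inactive constraint, as in [1].

| Method | Number of queries |
|---|---|
| SGD | $\varepsilon^{-2}$ |
| Accelerated batch gradient, or [6] with $L=n$ | $n\,\varepsilon^{-1/2}$ |
| Smoothing, with a proximal oracle [7] | $n+\sqrt n\,\varepsilon^{-1}$ |
| AdaLVR with restarts (Corollary 1) | $n+\varepsilon^{-3/2}$ |
| Accelerated method (Theorem 3) | $n+\sqrt n\,\varepsilon^{-3/4}+\varepsilon^{-1}$ |
| Lower bound for $n^{-6/5}\lesssim\varepsilon\lesssim n^{-2/3}$ (Theorem 4) | $\sqrt n\,\varepsilon^{-3/4}$ |

The improvement over the first three rows is polynomial throughout $n^{-2}\ll\varepsilon\ll n^{-1/2}$. None of the bounds involves $d$, and AdaLVR needs to know neither $G$ nor $H$. The trace cannot be replaced by the largest eigenvalue (Remark 2).

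We also treat independent, possibly nondifferentiable losses for which only $\mathbb Ef$ has bounded Hessian trace. Theorem 1 shows, roughly, that at most $O(n^{2/3})$ of them can have a sharp kink at the same point of $X$, whatever the dimension. As a result, accuracy $n^{-2/3}$ remains attainable with $\tilde O(n)$ queries.

**Related work.** The closest work besides [1] is that of Rodomanov, Jiang and Stich [11]. They analyze SVRG methods with AdaGrad step-sizes under an abstract "approximately smooth variance" assumption, which they verify from the regularity of each $f_i$. Our Lemma 2(b) and Theorem 1(i) show that it also follows from a trace bound on $f$, with $L_{\hat g}=G/r$ and $\delta_{\hat g}=\pi Hr^2/2$ for every $r>0$. Their methods therefore benefit from our inequality too. For their accelerated method this gives $\tilde O(n+n^{1/3}/\varepsilon)$, which is polynomially above the optimal complexity.

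Statisticians have used the smoothness of a population risk to handle nonsmooth losses. Portnoy and Koenker [12] reduce quantile regression in fixed dimension to problems with about $n^{2/3}$ observations. Chen, Liu and Zhang [13] bound the estimation error of an SVRG-type iteration with subgradients, assuming local strong convexity and $d\ll n$. See also [14] on subgradient methods for nonsmooth sample averages. We know of no earlier dimension-free complexity bounds that exploit a trace condition on the average alone.

Several of our tools are borrowed. The proof of Theorem 2 follows the self-bounding argument of [1]. Theorem 1(ii) uses PAC-Bayesian bounds with Gaussian posteriors [15], [16]. The accelerated method combines a loopless momentum scheme in the style of [5], [17], decreasing smoothing [18], inexact oracles [19], and a dual conditional gradient iteration [20]. The lower bound uses the randomly rotated chains with flat zones of [7]. Distributing the links of a chain among the functions is also a known device [21].

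## II. Setting

Let $X\subset\mathbb R^d$ be convex and compact with diameter $D>0$, and let $\Pi_X$ be the Euclidean projection onto it. Fix a minimizer $x^\star$ of $f$ over $X$ and write $\Delta(x)=f(x)-f(x^\star)$.

A *query* is a pair $(i,x)$ with $x\in X$. It returns $f_i(x)$ and a subgradient $\nabla f_i(x)$ selected by a fixed measurable rule. We put $\nabla f=\frac1n\sum_i\nabla f_i$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Assumption 1** (Convexity and Lipschitz continuity). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, with $G>0$.*

By the optimality condition, there are $s_i^\star\in\partial f_i(x^\star)$ whose average $s^\star$ satisfies
$$\langle s^\star,x-x^\star\rangle\ge0,\qquad x\in X.\tag{1}$$
If $x^\star$ minimizes $f$ over all of $\mathbb R^d$, as assumed in [1], we take $s^\star=0$.

For a convex function $h$ and $r>0$, define
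$$\omega_h(x,r)=\sup_{\|u\|\le r}\big\{h(x+u)+h(x-u)-2h(x)\big\}.$$
This is at most $Lr^2$ if $h$ is $L$-smooth, and at most $2Gr$ if $h$ is $G$-Lipschitz.

**Assumption 2** (Averaged second differences). *There are $\Lambda,\rho\ge0$, not both zero, such that*
$$\frac1n\sum_{i=1}^n\omega_{f_i}(x,r)\le\Lambda r^2+\rho r,\qquad x\in X,\ r>0.$$

The pair $(\Lambda,\rho)=(0,2G)$ is always admissible. One may think of $\rho/(2G)$ as the largest fraction of functions that share a kink.

**Definition 1.** *A convex Lipschitz function $F$ is $H$-trace-smooth if $\mathbb EF(x+\sigma Z)\le F(x)+H\sigma^2/2$ for all $x\in\mathbb R^d$ and $\sigma>0$.*

This holds if $\nabla F$ is Lipschitz and $\operatorname{Tr}\nabla^2F\le H$ almost everywhere. Indeed, Gaussian integration by parts gives $\frac{d}{d\sigma}\mathbb EF(x+\sigma Z)=\sigma\,\mathbb E\operatorname{Tr}\nabla^2F(x+\sigma Z)$.

Our first result derives Assumption 2 from the smoothness of the average or of its expectation. All proofs are in the appendices.

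**Theorem 1.** *Let Assumption 1 hold and let $H>0$.*

*(i) If $f$ is $H$-trace-smooth, then Assumption 2 holds, even for all $x\in\mathbb R^d$, with $\Lambda=\pi H/2$ and $\rho=0$.*

*(ii) Let $f_1,\dots,f_n$ be independent random functions with integrable values, and suppose that $\mathbb Ef$ is $H$-trace-smooth. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Assumption 2 holds with*
$$\Lambda=114H,\qquad\rho=\frac{46GN}{n},\qquad\text{where}\quad N=\Big(\frac{nHD}{G}\Big)^{2/3}+\log\frac3\delta.$$

**Example.** Let $f_i(x)=|\langle a_i,x\rangle-b_i|$, with independent pairs $(a_i,b_i)$ such that $\|a_i\|\le G$ and $\mathbb E|b_i|<\infty$. Suppose that the conditional density of $b_i$ given $a_i$ is at most $\kappa$. The function $t\mapsto\mathbb E[\,|t-b_i|\mid a_i]$ then has a $2\kappa$-Lipschitz derivative. So part (ii) applies with $H=2\kappa G^2$, whatever $d$ is.

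## III. AdaLVR without individual smoothness

**The algorithm.** We recall AdaLVR [1]. It starts from $x^{(1)}\in X$, with anchors $\tilde x_i^{(0)}=x^{(1)}$ and a hyperparameter $\eta>0$. At step $t$ it draws $i(t)$ uniformly and computes
$$g^{(t)}=\nabla f_{i(t)}(x^{(t)})-\nabla f_{i(t)}\big(\tilde x^{(t-1)}_{i(t)}\big)+\frac1n\sum_{i=1}^n\nabla f_i\big(\tilde x_i^{(t-1)}\big),$$
$$x^{(t+1)}=\Pi_{X,A_t}\big(x^{(t)}-\eta A_t^{-1}g^{(t)}\big).$$

The SAGA version then moves anchor $i(t)$ to $x^{(t)}$. The L-SVRG version moves all anchors to $x^{(t)}$ with probability $1/n$.

In the Norm version, $A_t^2=\sum_{s\le t}\|g^{(s)}\|^2$. In the Diagonal version, $A_t^2=\sum_{s\le t}\operatorname{diag}(g^{(s)}g^{(s)\top})$. The inverse is a pseudo-inverse, and $\Pi_{X,A_t}$ is the projection in the seminorm defined by $A_t$. The output is $\bar x_T=\frac1T\sum_{t\le T}x^{(t)}$.

Put $\Gamma=\alpha\big(\eta+D^2/(2\eta)\big)$, where $\alpha=1$ for Norm and $\alpha=\sqrt d$ for Diagonal. We use the classical regret bound.

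**Lemma 1** ([8]; see [1, Lemma 1]). *For any sequence $(g^{(t)})$ and any $x\in X$,*
$$\sum_{t=1}^T\langle g^{(t)},x^{(t)}-x\rangle\le\Gamma\Big(\sum_{t=1}^T\|g^{(t)}\|^2\Big)^{1/2}.$$

**A substitute for cocoercivity.** The variance of both estimators is governed by
$$V(x)=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-s_i^\star\|^2.$$
For $L$-smooth functions, $V\le2L\Delta$. Under Assumption 2, an inequality of the same form holds for the first moment.

**Proposition 1.** *Under Assumptions 1 and 2, for all $x\in X$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-s_i^\star\|\le2\sqrt{\Lambda\Delta(x)}+\rho,\qquad V(x)\le4G\sqrt{\Lambda\Delta(x)}+2G\rho.$$

**Convergence.** Define
$$\mathcal E_T=\Big(\frac{G^2\Lambda\Gamma^4}{T^2}\Big)^{1/3}+\frac{\Gamma\big(\sqrt{G\rho}+\|s^\star\|\big)}{\sqrt T}.$$

**Theorem 2.** *Under Assumptions 1 and 2, each of the four versions of AdaLVR satisfies, for all $\eta>0$ and $T\ge1$,*
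$$\mathbb E\Delta(\bar x_T)\le7\mathcal E_T+\frac{4n}{T}\,\mathcal E_n^{3/4}\Delta(x^{(1)})^{1/4}.$$

The initial gap enters through its fourth root, so a few restarts remove its effect.

**Corollary 1.** *Let $k\ge0$ be an integer with $4^k\ge\log_2(GD/\mathcal E_n)$. Run AdaLVR $k$ times for $n$ steps and then once for $T\ge n$ steps, starting each run from the previous output. This uses $O(kn+T)$ queries in expectation, and the final output has expected gap at most $18\mathcal E_T$.*

For $n\ge2$, the choice $k=\lceil\log_2\log_2n\rceil$ covers all problems with $\mathcal E_n\ge GD\,n^{-\log_2n}$.

Take the Norm version with $\eta=D$, and suppose that $s^\star=0$. If $f$ is $H$-trace-smooth, the complexity is
$$O\big(kn+G\sqrt H D^2\varepsilon^{-3/2}\big).$$
In both cases of Theorem 1, $O(k+1)$ passes give accuracy $O\big((G^2HD^4)^{1/3}n^{-2/3}\big)$. In case (ii) there is an additional term $O\big(GD\sqrt{\log(3/\delta)}/n\big)$.

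**Remark 1.** In high dimension, the constraint may be active for the sample even when it is inactive for the population. This costs little. In case (ii), suppose that $X$ contains a ball of radius $r_0$ around a minimizer $x^\circ$ of $\mathbb Ef$. By (1) and monotonicity of subgradients,
$$r_0\|s^\star\|\le\langle s^\star,x^\circ-x^\star\rangle\le D\|\nabla f(x^\circ)\|.$$
The function $\mathbb Ef$ is differentiable, by Lemmas 2(c) and 3(a). Hence $\nabla f(x^\circ)$ is centered, and $\mathbb E\|\nabla f(x^\circ)\|^2\le G^2/n$. The contribution of $s^\star$ to $\mathcal E_n$ is therefore at most $\Gamma GD/(r_0n)$ in expectation.

## IV. Acceleration and optimal complexity

**Smoothing around stored gradients.** The accelerated method works in stages. A stage receives a target $\zeta>0$ and a point $w^{(0)}\in X$ of expected gap at most $2\zeta$. Its parameters are
$$R=\min\{2G,\ \rho+\sqrt{\Lambda\zeta}\},\qquad\lambda=\frac{\zeta}{24GR},$$
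$$\tau=\min\Big\{\frac12,\ \frac1D\sqrt{\frac{n\lambda\zeta}6}\Big\},\qquad\beta=\min\Big\{\frac{\tau\zeta}{48},\ \frac1\lambda\Big(\frac{\tau\zeta}{384R}\Big)^2\Big\}.$$
It stores $a_i=\nabla f_i(w^{(0)})$ for all $i$ and considers the smooth functions
$$\varphi_i(x)=\min_{y\in X}\Big\{f_i(y)+\langle a_i,x-y\rangle+\frac{\|x-y\|^2}{2\lambda}\Big\}.\tag{2}$$

Assumption 2 is used twice. First, by Proposition 1, the average bias of (2) at points of gap $O(\zeta)$ is of order $\lambda GR$, instead of the usual $\lambda G^2$. Second, most of the $f_i$ are nearly affine close to any given $x$, so (2) can usually be solved with very few subgradients.

The following subroutine has a tolerance that grows with the number of steps taken. It therefore tolerates larger errors on the few difficult functions.

> **Algorithm 1: approximate gradient $\hat g_i(x)$ of $\varphi_i$ at $x\in X$.**
>
> Let $\ell_1$ be the linearization of $f_i$ at $x$. For $k=1,2,\dots$:
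> 1. Set $y_k=\Pi_X\big(x-\lambda(\nabla\ell_k-a_i)\big)$ and query $(i,y_k)$. Let $c_k$ be the linearization of $f_i$ at $y_k$.
> 2. If $f_i(y_k)-\ell_k(y_k)\le k\beta$, return $\hat g_i(x)=a_i+(x-y_k)/\lambda$.
> 3. Otherwise set $\ell_{k+1}=\ell_k+\frac3{k+2}(c_k-\ell_k)$.

> **Algorithm 2: one stage.**
>
> Set $w=z=w^{(0)}$. Repeat $\lceil3n/\tau\rceil$ times:
> 1. Set $y=(1-\tau)w+\tau z$ and draw $i$ uniformly.
> 2. Set $g=\hat g_i(y)-\hat g_i(w)+\frac1n\sum_j\hat g_j(w)$. The sum is recomputed only when $w$ changes.
> 3. Update $z\leftarrow\Pi_X\big(z-\frac{\lambda}{3\tau}g\big)$.
> 4. With probability $1/n$, update $w\leftarrow(1-\tau)w+\tau z$.
>
> Return $w$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le GD/2$, and put $R_\varepsilon=\min\{2G,\rho+\sqrt{\Lambda\varepsilon}\}$. From any point of $X$, run stages with targets $\zeta=2^j\varepsilon$ for $j=\lceil\log_2(GD/\varepsilon)\rceil-1,\dots,0$. The output has expected gap at most $\varepsilon$, and the expected number of queries is*
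$$O\Big(n\log\frac{GD}\varepsilon+\frac{D\sqrt{nGR_\varepsilon}}{\varepsilon}+\frac{R_\varepsilon^2D^2}{\varepsilon^2}\Big).$$
*In particular, if $f$ is $H$-trace-smooth, it is*
$$O\Big(n\log\frac{GD}\varepsilon+\frac{\sqrt{nG}\,H^{1/4}D}{\varepsilon^{3/4}}+\frac{HD^2}\varepsilon\Big).\tag{3}$$

For independent losses with $G=H=D=1$, Theorem 1(ii) turns this into $\tilde O(n+n^{1/3}\varepsilon^{-1}+n^{-2/3}\varepsilon^{-2})$, in every dimension.

**Lower bound.** We now consider arbitrary randomized algorithms that know $n$, $G$, $H$ and $X$, and whose queries and output lie in $X$. A query may also return a proximal point of $f_i$ at the queried point, for any step-size.

**Theorem 4.** *Suppose that $HD\le G\sqrt n$, and let $K$ be an integer with $1\le K\le\big(nHD/(8G)\big)^{2/5}$. Let $X$ be a ball of diameter $D$, in a dimension that is large enough in terms of $n$. Consider any algorithm that makes at most $nK/256$ queries in expectation on every instance. There is an instance satisfying Assumption 1, with $f$ being $H$-trace-smooth and $s^\star=0$, on which its output $\hat x$ satisfies*
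$$\mathbb E\Delta(\hat x)\ge\frac1{46K^{4/3}}\Big(\frac{G^2HD^4}{n^2}\Big)^{1/3}.$$

Solving for $nK$ gives the middle term of (3), up to a constant. For $G=H=D=1$, the admissible values of $K$ cover $n^{-6/5}\lesssim\varepsilon\lesssim n^{-2/3}$. In that range the last term of (3) is dominated, so the complexity is $\tilde\Theta(\sqrt n\,\varepsilon^{-3/4})$.

Taking $K$ of order $\log\log n$ shows that restarted AdaLVR has the best accuracy possible for its budget, up to a power of $\log\log n$.

**Remark 2.** Ordinary smoothness of $f$ would not suffice. In Proposition 2 of Appendix A, take $G=D=1$, $K\le\sqrt n/16$ and $m=K\lfloor n/(2K)\rfloor\ge n/4$. Then $f$ is $1$-smooth, and yet $nK/256$ queries leave an error of at least $1/(32K\sqrt n)$.

**Remark 3.** Up to logarithms, the exponent $2/3$ is also optimal for identically distributed losses. Draw $n$ losses uniformly from a hard instance with $n'=\lfloor n/(32\log n)\rfloor$ functions. Queries to the sample can be simulated by queries to that instance. By Chernoff's bound, with probability at least $1-n^{-3}$, every function is drawn at least $n/(2n')$ times. The hard functions are nonnegative and have a common zero in $X$. So, on this event, the empirical gap is everywhere at least half the gap of the hard instance.

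## V. Conclusion and perspectives

For convex Lipschitz functions, variance reduction can exploit the smoothness of the sum, and the relevant parameter is the trace of its Hessian. AdaLVR adapts to this parameter and, with restarts, attains the optimal exponent $2/3$ in near-linear time. Beyond that accuracy, the optimal complexity grows as $\sqrt n\,\varepsilon^{-3/4}$.

Several questions remain open. Our bounds do not match for $\varepsilon\ll n^{-6/5}$, nor for $\varepsilon\ll n^{-2/3}$ when only the expectation is smooth. Unlike AdaLVR, the accelerated method needs $G$, $\Lambda$ and $\rho$, and an adaptive single-loop version would be of interest. The lower bound does not cover queries outside $X$. Finally, we have not studied these methods numerically.

## Appendix A. Proofs

Put $\mu=\sqrt{2/\pi}$ and $J_h(x,\sigma)=\mathbb E_Zh(x+\sigma Z)-h(x)$. This quantity is linear in $h$, and nonnegative when $h$ is convex. Write $\bar\omega=\frac1n\sum_i\omega_{f_i}$.

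### Proof of Theorem 1

(i) By Lemma 3(a),
$$\bar\omega(x,r)\le2J_f(x,r/\mu)\le Hr^2/\mu^2=\pi Hr^2/2.$$

(ii) Fix $\sigma>0$. Put $M=2G\sigma$ and
$$S(y)=\frac1M\sum_{i=1}^n\min\{J_{f_i}(y,\sigma),M\}.$$
For fixed $y$, this is a sum of independent $[0,1]$-valued variables with total mean at most $nH\sigma^2/(2M)$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{S(y)}\le\exp(nH\sigma^2/M)$.

Fix $x_0\in X$ and let $P=\mathcal N(x_0,\sigma^2I)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$,
$$\log\int e^S\,dP\le\frac{nH\sigma^2}M+\log\frac1{\delta'}.$$
The Donsker–Varadhan inequality [22, Ch. 4] states that $\int S\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^S\,dP$ for every probability measure $Q$. For $x\in X$, take $Q=\mathcal N(x,\sigma^2I)$, so that $\mathrm{KL}(Q\|P)\le D^2/(2\sigma^2)$. Lemma 3(b) then gives, simultaneously for all $x\in X$,
$$\bar\omega(x,\mu\sigma)\le\frac{12M}n\int S\,dQ\le12H\sigma^2+\frac{24G\sigma}n\Big(\frac{D^2}{2\sigma^2}+\log\frac1{\delta'}\Big).$$

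Apply this with $\sigma_k=2^kGN/(nH)$ and $\delta'=2^{-k-1}\delta$, for all integers $k\ge0$. By the definition of $N$,
$$\frac{D^2}{\sigma_k^2}\le\frac{(nHD/G)^2}{N^2}\le\Big(\frac{nHD}G\Big)^{2/3}.$$
As $N\ge1$, the bracket above is at most $N+k\le2^kN$. So, with probability at least $1-\delta$,
$$\bar\omega(x,\mu\sigma_k)\le36H\sigma_k^2\qquad\text{for all }x\in X\text{ and }k\ge0.$$

Given $r>0$, take the least $k\ge0$ with $r\le\mu\sigma_k$. Then $\sigma_k\le\sigma_0+2r/\mu$. By Lemma 2(a),
$$\bar\omega(x,r)\le\frac{36}\mu Hr\sigma_k\le\frac{72}{\mu^2}Hr^2+\frac{36}\mu\,\frac{GN}n\,r.$$
Finally, $72/\mu^2<114$ and $36/\mu<46$. ∎

### Proof of Proposition 1

Apply Lemma 2(b) to $f_i$ with $y=x^\star$ and $s'=s_i^\star$. Averaging over $i$ and using (1) gives
$$\frac1n\sum_i\|\nabla f_i(x)-s_i^\star\|\le\frac{\Delta(x)}r+\Lambda r+\rho.$$
The infimum over $r>0$ gives the first claim. The second follows because each norm is at most $2G$. ∎

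### Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the history before step $t$. Put
$$Y_t=\nabla f_{i(t)}\big(\tilde x_{i(t)}^{(t-1)}\big)-s^\star_{i(t)},\qquad v_t=\mathbb E\|Y_t\|^2.$$
Then
$$g^{(t)}-s^\star=\big(\nabla f_{i(t)}(x^{(t)})-s^\star_{i(t)}\big)-\big(Y_t-\mathbb E_tY_t\big),$$
and so $\mathbb E\|g^{(t)}-s^\star\|^2\le2\mathbb EV(x^{(t)})+2v_t$.

With either estimator, each anchor moves to $x^{(t)}$ with conditional probability $1/n$. Therefore $v_1=V(x^{(1)})$ and
$$v_{t+1}=\Big(1-\frac1n\Big)v_t+\frac1n\mathbb EV(x^{(t)}).$$
Unrolling gives $\sum_{t\le T}v_t\le\min\{n,T\}V(x^{(1)})+\sum_{t\le T}\mathbb EV(x^{(t)})$.

Let $\bar\Delta=\frac1T\sum_{t\le T}\mathbb E\Delta(x^{(t)})$ and $\Delta_1=\Delta(x^{(1)})$. Proposition 1 and Jensen's inequality yield
$$\mathbb E\sum_{t=1}^T\|g^{(t)}-s^\star\|^2\le16GT\sqrt{\Lambda\bar\Delta}+12G\rho T+8nG\sqrt{\Lambda\Delta_1}.$$

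The vector $\mathbb E_tg^{(t)}=\nabla f(x^{(t)})$ is a subgradient of $f$. By Lemma 1, the triangle inequality and Jensen's inequality,
$$T\bar\Delta\le\Gamma\Big(\mathbb E\sum_{t=1}^T\|g^{(t)}-s^\star\|^2\Big)^{1/2}+\Gamma\sqrt T\,\|s^\star\|.$$
With $a=(G^2\Lambda\Gamma^4/T^2)^{1/3}$, the last two displays give $\bar\Delta\le4a^{3/4}\bar\Delta^{1/4}+B$, where
$$B=\frac{\Gamma\big(\sqrt{12G\rho}+\|s^\star\|\big)}{\sqrt T}+\frac{\sqrt8\,n}T\,\mathcal E_n^{3/4}\Delta_1^{1/4}.$$
Young's inequality gives $4a^{3/4}\bar\Delta^{1/4}\le\frac14\bar\Delta+\frac34\,4^{4/3}a$. Hence $\bar\Delta\le4^{4/3}a+\frac43B$, which is at most the announced bound. By convexity, $\mathbb E\Delta(\bar x_T)\le\bar\Delta$. ∎

### Proof of Corollary 1

Let $u_j$ be the expected gap after $j$ short runs, divided by $\mathcal E_n$. Then $u_0\le GD/\mathcal E_n$. By Theorem 2 and Jensen's inequality,
$$u_{j+1}\le7+4u_j^{1/4}\le11\max\{1,u_j\}^{1/4}.$$
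Thus $u_k\le11^{4/3}\max\{1,u_0\}^{4^{-k}}\le50$. Since $n\mathcal E_n\le T\mathcal E_T$, the last run ends with expected gap at most $(7+4\cdot50^{1/4})\mathcal E_T\le18\mathcal E_T$. A run of length $T'$ costs $O(n+T')$ queries in expectation. ∎

### Proof of Theorem 3

Consider one stage, with $\mathbb E\Delta(w^{(0)})\le2\zeta$. Replacing $(\Lambda,\rho)$ by $(0,2G)$ if necessary, we may assume that $R=\rho+\sqrt{\Lambda\zeta}\le2G$. Let $\varphi=\frac1n\sum_i\varphi_i$.

*Step 1: the smoothing bias.* Let $x\in X$. Taking $y=x$ in (2) gives an upper bound on $\varphi_i(x)$, and replacing $f_i$ by its linearization at $x$ gives a lower bound:
$$f_i(x)-\frac\lambda2\|\nabla f_i(x)-a_i\|^2\le\varphi_i(x)\le f_i(x).$$
Hence $0\le f(x)-\varphi(x)\le\lambda V(x)+\lambda V(w^{(0)})$.

Since $2\sqrt{\Lambda\Delta}\le\sqrt{\Lambda\zeta}\,(1+\Delta/\zeta)$, Proposition 1 gives $\lambda V(x)\le(\zeta+\Delta(x))/12$. Therefore
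$$0\le f(x)-\varphi(x)\le\frac{2\zeta+\Delta(x)+\Delta(w^{(0)})}{12}.\tag{4}$$

*Step 2: the approximate gradients.* Let $r=2G\lambda=\zeta/(12R)$. By Assumption 2,
$$\frac{\bar\omega(x,2r)}r\le\frac{\Lambda\zeta}{3R}+2\rho\le2R.$$
Let $k_i(x)$ and $p_i^x$ be as in Lemma 4. For every $x\in X$, that lemma and the choice of $\beta$ give
$$\frac1n\sum_ik_i(x)\le\bar k:=3+24R\sqrt{\lambda/\beta},\qquad\nu:=\beta\bar k\le\frac{\tau\zeta}8.$$
The affine function $p^x=\frac1n\sum_ip_i^x$ therefore satisfies
$$0\le\varphi(x')-p^x(x')\le\frac{\|x'-x\|^2}{2\lambda}+\nu,\qquad x'\in\mathbb R^d.\tag{5}$$

For $y,w\in X$, Lemma 4 also gives
$$p_i^y(x')\le\varphi_i(x')\le p_i^w(x')+\frac{\|x'-w\|^2}{2\lambda}+\beta k_i(w).$$
Take $x'=w+\lambda(\hat g_i(y)-\hat g_i(w))$, use $p_i^w(w)\le\varphi_i(w)$, and average over $i$. We obtain
$$\frac\lambda{2n}\sum_i\|\hat g_i(y)-\hat g_i(w)\|^2\le\varphi(w)-p^y(w)+\nu.\tag{6}$$

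*Step 3: one iteration.* Let $z^+$ be the updated $z$. Put $x^+=(1-\tau)w+\tau z^+$ and $\xi=g-\nabla p^y$. Conditionally on the past, $\xi$ is centered, and $\frac\lambda2\mathbb E_t\|\xi\|^2$ is at most the right-hand side of (6).

We have $x^+-y=\tau(z^+-z)$ and $p^y(x^\star)\le\varphi(x^\star)\le f(x^\star)$. So (5) gives
$$\varphi(x^+)\le(1-\tau)p^y(w)+\tau f(x^\star)+\tau\langle g-\xi,z^+-x^\star\rangle+\frac{\tau^2}{2\lambda}\|z^+-z\|^2+\nu.$$
The projection step and Young's inequality give, respectively,
$$\tau\langle g,z^+-x^\star\rangle\le\frac{3\tau^2}{2\lambda}\big(\|z-x^\star\|^2-\|z^+-x^\star\|^2-\|z^+-z\|^2\big),$$
$$-\tau\langle\xi,z^+-x^\star\rangle\le-\tau\langle\xi,z-x^\star\rangle+\frac\lambda4\|\xi\|^2+\frac{\tau^2}\lambda\|z^+-z\|^2.$$
The terms in $\|z^+-z\|^2$ cancel. Since $\varphi(w)-p^y(w)\ge0$ and $\frac12\le1-\tau$, we get
$$\mathbb E_t\varphi(x^+)\le(1-\tau)\varphi(w)+\tau f(x^\star)+\frac{3\tau^2}{2\lambda}\big(\|z-x^\star\|^2-\mathbb E_t\|z^+-x^\star\|^2\big)+\frac{3\nu}2.$$

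*Step 4: one stage.* Let $w^{(t)},z^{(t)}$ be the points after $t$ iterations, and let $T=\lceil3n/\tau\rceil$. Put
$$u_t=\mathbb E\varphi(w^{(t)})-f(x^\star),\qquad d_t=\mathbb E\|z^{(t)}-x^\star\|^2\in[0,D^2].$$
The point $w$ moves to $x^+$ with probability $1/n$, so
$$u_{t+1}\le\Big(1-\frac\tau n\Big)u_t+\frac{3\tau^2}{2n\lambda}(d_t-d_{t+1})+\frac{3\nu}{2n}.$$
When this is unrolled, the differences $d_t-d_{t+1}$ receive nondecreasing weights in $[0,1]$. By summation by parts, their weighted sum is at most $D^2$. As $u_0\le2\zeta$,
$$u_T\le2e^{-3}\zeta+\frac{3\tau^2D^2}{2n\lambda}+\frac{3\nu}{2\tau}\le\Big(\frac1{10}+\frac14+\frac3{16}\Big)\zeta\le\frac{7\zeta}{12}.$$
With (4), this gives $\mathbb E\Delta(w^{(T)})\le\frac{11}{12}\zeta+\frac1{12}\mathbb E\Delta(w^{(T)})$. Hence $\mathbb E\Delta(w^{(T)})\le\zeta$.

*Step 5: the cost.* Initialization takes at most $n+n\bar k$ queries, and each iteration takes at most $3\bar k$ in expectation. The choice of $\beta$ gives $\bar k=O\big(1+R^2\lambda/(\tau\zeta)\big)$. Moreover,
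$$\frac1{\tau^2}\le4+\frac{6D^2}{n\lambda\zeta},\qquad\frac{R^2\lambda}\zeta\le\frac1{12}.$$
The expected cost of the stage is therefore
$$O\Big(\frac n\tau+\frac{nR^2\lambda}{\tau^2\zeta}\Big)=O\Big(n+\frac{D\sqrt{nGR}}\zeta+\frac{R^2D^2}{\zeta^2}\Big).$$

The first stage has a valid input because $\Delta\le GD$ on $X$. For $\zeta=2^j\varepsilon$ we have $R\le2^{j/2}R_\varepsilon$, so the last two terms sum geometrically over the stages. Bound (3) follows from Theorem 1(i). ∎

### Proof of Theorem 4

We first construct a two-parameter family of hard instances.

**Proposition 2.** *Let $K,m$ be positive integers such that $K$ divides $m$ and $m\le n/2$. Let $X$ be the ball of radius $D/2$ around $0$, with $d$ large enough in terms of $n$. There is a distribution over instances satisfying Assumption 1 such that:*

- *all $f_i$ are nonnegative, and $\min_Xf=0$;*
- *$f$ is $\frac{8GKm^{3/2}}{nD}$-trace-smooth and $\frac{16GK\sqrt m}{nD}$-smooth;*
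- *every algorithm making at most $nK/256$ queries in expectation has $\mathbb Ef(\hat x)\ge\frac{GD\sqrt m}{16nK}$.*

*Proof. Construction.* Let $c=D/(8K\sqrt m)$. Define a convex function $\psi$ by $\psi(0)=0$ and
$$\psi'(u)=\frac G2\min\Big\{1,\frac{(u-c)_+}c\Big\}.$$
It vanishes on $(-\infty,c]$, and $\psi(u)\ge\frac G2(u-\frac32c)$ for all $u$.

Draw a uniformly random orthonormal family $(v_{b,j})$, indexed by $1\le b\le m/K$ and $1\le j\le K$. Independently, draw a uniformly random injection $\iota$ from these pairs into $\{1,\dots,n\}$. Put $u_{b,j}(x)=\langle v_{b,j},x\rangle$ and $u_{b,0}(x)=4cK$. Define
$$f_{\iota(b,j)}(x)=\psi\big(u_{b,j-1}(x)-u_{b,j}(x)\big),$$
and let the other $n-m$ functions be zero. We call this function *link $j$ of chain $b$*.

Every link is convex and $G$-Lipschitz. All links vanish at $4cK\sum_{b,j}v_{b,j}$, which has norm $D/2$. Since $\psi'$ is $\frac G{2c}$-Lipschitz, each link is $\frac Gc$-trace-smooth, so $f$ is $\frac{Gm}{nc}$-trace-smooth. The squares of the $m$ linear forms appearing in the links sum to at most $4\|x\|^2$, so $f$ is $\frac{2G}{nc}$-smooth. These are the stated constants.

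If $u_{b,K}(x)\le c/2$, then by telescoping the links of chain $b$ sum at $x$ to at least
$$\frac G2\Big(4cK-\frac c2-\frac32cK\Big)\ge GcK.$$
It therefore suffices to show, for each $b$, that $u_{b,K}(\hat x)\le c/2$ with probability at least $1/2$. This gives $\mathbb Ef(\hat x)\ge Gcm/(2n)$, which is the claim.

*Idealized runs.* Let $T=\lfloor nK/32\rfloor$. By Markov's inequality, stopping the algorithm after $T$ queries changes its output with probability at most $1/8$. We pad the stopped algorithm to exactly $T$ queries, at points $x_1,\dots,x_T$, and call its output $x_{T+1}$. We extend it arbitrarily to answers that are consistent with no instance.

In the *idealized run*, link $(b,j)$ is *enabled* if $j=1$ or if link $(b,j-1)$ has already been found. It is *found* the first time its index is queried while it is enabled. Queries to a link that is not enabled are answered as for the zero function. Let $\theta_{b,j}\in\{1,\dots,T,\infty\}$ be the time at which the link is found, and put $\theta_{b,0}=0$.

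The *$(b,j)$-censored run* is the idealized run with links $j,\dots,K$ of chain $b$ replaced by zero. It uses neither $v_{b,j}$ nor $\iota(b,j)$. It makes the same choices as the idealized run up to and including time $\min\{\theta_{b,j},T+1\}$.

*Directions cannot be guessed.* Given all the other randomness, $v_{b,j}$ is uniform on the unit sphere of a subspace of dimension $d-m+1$. Apply Chebyshev's inequality in each censored run and take a union bound. The event
$$|u_{b,j}(x_t)|\le c/2\qquad\text{for all }(b,j)\text{ and all }t\le\min\{\theta_{b,j},T+1\}\tag{7}$$
then fails in the idealized run with probability at most
$$\frac{m(T+1)D^2}{c^2(d-m+1)}=\frac{64m^2K^2(T+1)}{d-m+1}.$$
This is at most $1/8$ for large $d$.

On the event (7), a link that is queried before it is enabled has argument at most $c$. The queried point then minimizes that link, so its value, gradient and proximal point are those of the zero function. By induction on $t$, the true and idealized runs coincide on (7).

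*Indices cannot be guessed.* Let $s\ge0$. Suppose that $\theta_{b,j}\le T$ and $\theta_{b,j}-\theta_{b,j-1}\le s$. Then $\iota(b,j)$ is among the first $\lfloor s\rfloor$ indices that the $(b,j)$-censored run queries after finding link $(b,j-1)$, or from the start if $j=1$.

Given all the other randomness, this list is fixed, while $\iota(b,j)$ is uniform on $n-m+1\ge n/2$ values. So the event has probability at most $2s/n$.

If $\theta_{b,K}\le T$, then at least $K/2$ of the waiting times in chain $b$ are at most $s=2T/K$. By Markov's inequality,
$$\mathbb P(\theta_{b,K}\le T)\le\frac{K\cdot2s/n}{K/2}=\frac{8T}{nK}\le\frac14.$$

The three exceptional events have total probability at most $\frac18+\frac18+\frac14$. Outside them, $\hat x=x_{T+1}$ and $\theta_{b,K}=\infty$, so (7) gives $u_{b,K}(\hat x)\le c/2$. ∎

To prove Theorem 4, put $m_0=\big(nHD/(8GK)\big)^{2/3}$. The hypotheses give $K\le m_0\le n/4$. Apply Proposition 2 with $m=K\lfloor m_0/K\rfloor\in[m_0/2,m_0]$. Then $f$ is $H$-trace-smooth, and the expected error is at least
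$$\frac{GD\sqrt{m_0/2}}{16nK}=\frac1{32\sqrt2\,K^{4/3}}\Big(\frac{G^2HD^4}{n^2}\Big)^{1/3}.$$
Some instance of the family has at least this expected error, and $32\sqrt2<46$. ∎

## Appendix B. Helper lemmas

**Lemma 2.** *Let $h:\mathbb R^d\to\mathbb R$ be convex, and let $s\in\partial h(x)$, $s'\in\partial h(y)$ and $r>0$.*

*(a) The supremum defining $\omega_h(x,r)$ is attained on $\|u\|=r$, and $\omega_h(x,r)/r$ is nondecreasing in $r$.*

*(b) $r\|s-s'\|\le h(x)-h(y)-\langle s',x-y\rangle+\omega_h(x,r)$.*

*(c) If $\|y-x\|\le r$, then $r\|s-s'\|\le\omega_h(x,2r)$.*

*Proof.* (a) For a unit vector $e$, the function $t\mapsto h(x+te)+h(x-te)-2h(x)$ is convex, nonnegative and zero at $0$. So both this function and its ratio to $t$ are nondecreasing for $t>0$.

(b) For $\|u\|\le r$, add the inequalities
$$h(x+u)\ge h(y)+\langle s',x+u-y\rangle,\qquad h(x-u)\ge h(x)-\langle s,u\rangle.$$
This bounds $\langle s'-s,u\rangle$ by the stated right-hand side. Maximize over $u$.

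(c) Let $\phi(z)=h(z)-h(x)-\langle s,z-x\rangle\ge0$. For $\|u\|\le2r$,
$$\phi(x+u)\le\phi(x+u)+\phi(x-u)\le\omega_h(x,2r).$$
Hence, for $\|u\|\le r$, we have $\langle s'-s,u\rangle\le\phi(y+u)-\phi(y)\le\omega_h(x,2r)$. Maximize over $u$. ∎

**Lemma 3.** *Let $h$ be convex and $G$-Lipschitz. For all $x\in\mathbb R^d$ and $\sigma>0$:*

*(a) $\omega_h(x,\mu\sigma)\le2J_h(x,\sigma)$.*

*(b) $\omega_h(x,\mu\sigma)\le12\,\mathbb E\min\{J_h(x+\sigma Z,\sigma),\,2G\sigma\}$.*

*Proof.* (a) Let $e$ be a unit vector. The conditional mean of $Z$ given the sign of $\langle Z,e\rangle$ is $\pm\mu e$. By Jensen's inequality,
$$2\mathbb Eh(x+\sigma Z)\ge h(x+\mu\sigma e)+h(x-\mu\sigma e).$$
Take the supremum over $e$ and use Lemma 2(a).

(b) Put $W=J_h(x+\sigma Z,\sigma)\ge0$ and $M=2G\sigma$. Let $A=\mathbb E\min\{W,M\}$ and $q=\mathbb P(W>M)$, so that $Mq\le A$.

If $q>1/2$, then $\omega_h(x,\mu\sigma)\le M\le2A$, and we are done. Assume that $q\le1/2$.

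The Gaussian Poincaré inequality [22, Ch. 3] states that $\operatorname{Var}U\le\mathbb E\|\nabla U\|^2$ for every Lipschitz function $U$ of $Z$. Take $U=(W-M)_+$. It is $M$-Lipschitz, and its gradient vanishes almost everywhere on $\{W\le M\}$. So $\operatorname{Var}U\le M^2q$. By the Cauchy–Schwarz inequality,
$$(\mathbb EU)^2\le q\,\mathbb EU^2\le M^2q^2+\tfrac12(\mathbb EU)^2.$$
Thus $\mathbb EU\le\sqrt2A$, and $\mathbb EW=A+\mathbb EU\le(1+\sqrt2)A$.

On the other hand, $J_h(x,\cdot)$ is convex and vanishes at $0$, so
$$\mathbb EW=J_h(x,\sqrt2\sigma)-J_h(x,\sigma)\ge(\sqrt2-1)J_h(x,\sigma).$$
With (a), this gives $\omega_h(x,\mu\sigma)\le2(1+\sqrt2)^2A\le12A$. ∎

**Lemma 4.** *Let $x\in X$ and $r=2G\lambda$. Algorithm 1 stops after*
$$k_i(x)\le3+12\,\frac{\omega_{f_i}(x,2r)}r\sqrt{\lambda/\beta}$$
*queries. Moreover, there is an affine function $p_i^x$ with gradient $\hat g_i(x)$ such that*
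$$0\le\varphi_i(x')-p_i^x(x')\le\frac{\|x'-x\|^2}{2\lambda}+\beta k_i(x),\qquad x'\in\mathbb R^d.$$

*Proof.* Let $\Phi_k$ be defined by (2) with $\ell_k$ in place of $f_i$, and put $\gamma_k=f_i(y_k)-\ell_k(y_k)$. Since $\ell_k\le f_i$, we have $\Phi_k\le\varphi_i$.

The minimum defining $\Phi_k(x)$ is attained at $y_k$. The function $\Phi_k$ is the sum of a linear function and a Moreau envelope. So it is convex, with gradient $a_i+(x-y_k)/\lambda$ at $x$.

Let $p_k$ be the tangent of $\Phi_k$ at $x$. Then $p_k\le\varphi_i$, and taking $y=y_k$ in (2) gives
$$\varphi_i(x')\le p_k(x')+\frac{\|x'-x\|^2}{2\lambda}+\gamma_k.\tag{8}$$
If the algorithm stops at step $k$, it has made $k+1$ queries and $\gamma_k\le k\beta$. This proves the second claim, with $p_i^x=p_k$.

For the first claim, note that every $y_k$ lies within distance $r$ of $x$. By Lemma 2(c), the gradients of all $c_k$ and $\ell_k$ lie within $\omega_{f_i}(x,2r)/r$ of $\nabla f_i(x)$. Hence
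$$\|\nabla c_k-\nabla\ell_k\|\le o:=\frac{2\omega_{f_i}(x,2r)}r.$$

Put $\theta_k=3/(k+2)$. The objective defining $\Phi_k(x)$ is $1/\lambda$-strongly convex, so
$$\Phi_{k+1}(x)\ge\Phi_k(x)+\min_y\Big\{\frac{\|y-y_k\|^2}{2\lambda}+\theta_k\gamma_k-\theta_ko\|y-y_k\|\Big\}\ge\Phi_k(x)+\theta_k\gamma_k-\frac\lambda2\theta_k^2o^2.$$
Let $q_k=\varphi_i(x)-\Phi_k(x)$, which lies in $[0,\gamma_k]$ by (8). Multiply the last inequality by $k(k+1)$ and use $2kq_k\le2k\gamma_k$. This gives
$$k(k+1)q_{k+1}\le(k-1)kq_k-\frac{k(k-1)}{k+2}\gamma_k+\frac92\lambda o^2.$$

Suppose that the first $j\ge1$ tests fail, so that $\gamma_k>k\beta$ for $k\le j$. Summing over $k$ gives
$$\frac92j\lambda o^2\ge\beta\sum_{k=1}^j\frac{k^2(k-1)}{k+2}\ge\frac\beta2\sum_{k=1}^jk(k-1)=\frac{\beta j(j^2-1)}6.$$
Hence $j\le1+6o\sqrt{\lambda/\beta}$. The number of queries is the number of failed tests plus two. ∎
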